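# THE NUMBER OF REFITS NEEDED TO TEST A PRE-VALIDATED PREDICTOR

Claude

*Autonomous unpublished manuscript*

The permutation test for a $K$-fold pre-validated predictor fits the internal model about $K/\alpha$ times at level $\alpha$. We ask how much of this work can be avoided by a test that uses the internal model as a black box and keeps its level for every model. For leave-one-out pre-validation, with $\alpha$ small and the sample size $n$ large enough, only a constant factor can be saved in the worst case: order $n/\alpha$ fits are needed to match the power of the permutation test. For $K$ folds we give an exact test that can be cheaper, and a nearly matching lower bound. With a Gaussian null and no external predictors, the worst-case cost of confirming an external log likelihood ratio $v$ is $K(1+e^{-v/K}/\alpha)$ fits, up to a factor $e^{O(\sqrt v)}$, for $v$ between slightly more than $\log(1/\alpha)$ and $n/32$. At the lower end of this range the cost is $K\alpha^{-(1-1/K)+o(1)}$. The lower bounds use independent observations and specially constructed models that ignore the order of their training cases.

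**1. Introduction.** Consider a study in which a prognostic score is built from gene expression data and must be tested on the same patients. Pre-validation (PV), due to Tibshirani and Efron (2002), splits the patients into $K$ folds and scores each fold with a model trained on the others. The outcome is then regressed on these scores and on any clinical predictors.

Höfling and Tibshirani (2008) showed that the usual $t$-test in this regression does not have its nominal level, and they replaced it by a permutation test. Their discussion leaves two matters open. One is the expense: a p-value of $\alpha$ requires about $1/\alpha$ permutations, each with $K$ fits. The other is whether some analytical test, which would need no refits, works for a wide class of internal models. These are the two ends of one question, namely how many fits a test needs if it is to be valid for every internal model.

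Later work has mainly addressed the analytical end. Shang et al. (2025) derive null distributions for least squares and ridge regression, and use a parametric bootstrap for other models. For cross-validation with arbitrary learners, Du et al. (2026) and Pintelas (2026) find the largest possible inflation of the variance. Closest to our results is Theorem 4 of Du et al. (2026). For fixed $K$ and large folds, it shows that a cutoff of $\sqrt b\,z_\alpha$ naive standard errors has worst-case level $\alpha^{b/K+o(1)}$ as $\alpha\to0$, attained by choosing the best of many options. A fixed cutoff must therefore be inflated by $\sqrt K$. This does not exclude a test that inspects the data and the fitted models, or that makes some well-chosen refits. Such tests are covered by the black-box framework of Kim and Barber (2023) and Luo and Barber (2024), but their impossibility results concern the stability and the risk of an algorithm. In our problem a valid and powerful test exists, and the issue is its cost.

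We bound this cost over all black-box tests. For leave-one-out PV, small $\alpha$ and large $n$, the permutation test is optimal in the worst case up to a constant factor. In particular, there is no general way around paying order $n$ fits per permutation. The proof uses the Turán systems of Pikhurko (2025). With larger folds a saving is possible. In the Gaussian setting without external predictors, we show that the worst-case saving is, to first order in the exponent, the evidence contained in one fold.

Section 2 defines the statistic and the class of tests. Section 3 gives the cheaper exact test, which allows external predictors. Section 4 contains the lower bounds and compares them with this test. Section 5 discusses their scope.

**2. Pre-validation and its cost.**

2.1. *The statistic.* The data $D=(X,y,Z)$ consist of an $n\times p$ matrix of internal predictors ("genes"), a response and an $n\times q$ matrix of external predictors. We allow $q=0$. The cases are divided into $K\ge2$ fixed folds of size $m=n/K$.

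A *rule* is a measurable map from training sets, that is, finite lists of pairs $(x_i,y_i)$, to prediction functions $\mathbb R^p\to\mathbb R$. It is *symmetric* if it ignores the order of the list. One evaluation of the rule is a *fit*. Let $T_k$ be the training set that omits fold $k$. The pre-validated predictor $\tilde y$ applies the function fitted on $T_k$ to the cases in fold $k$. Thus one *run* of PV costs $K$ fits.

Let $\Pi$ be the projection orthogonal to the columns of $Z$. Let $r$ be the cosine of the angle between $\Pi\tilde y$ and $\Pi y$, with $r=0$ if either vector vanishes. The external linear model gives
$$
t=\frac{\sqrt{n-q-1}\;r}{\sqrt{1-r^2}},\qquad V=-\frac n2\log(1-r_+^2).
$$
Here $V$ is the log likelihood ratio for $\beta_{PV}=0$ against $\beta_{PV}>0$, where $\beta_{PV}$ is the coefficient of $\tilde y$. When $t>0$ and both $t^2$ and $q$ are small compared to $n$, we have $V\approx t^2/2$.

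2.2. *Exact p-values.* We use two resampling schemes. In each, a compact group $G$ preserves the null distribution of the data.

- *Permutation scheme.* Under the null, the rows of $X$ are exchangeable given $(y,Z)$. The group permutes the rows of $X$. This is the scheme of Höfling and Tibshirani (2008).
- *Rotation scheme.* Under the null, $y\sim N(Z\beta,\sigma^2I_n)$ given $(X,Z)$, with any dependence between $X$ and $Z$. The group consists of the orthogonal maps that fix the columns of $Z$, and it acts on $y$ [see Langsrud (2005)].

With $g$ uniform on $G$, the *exact p-value* is
$$
p^*(D)=\Pr\nolimits_g\{t(gD)\ge t(D)\}.
$$
The ordinary Monte Carlo test makes $R$ runs, one of them on the observed data, and reports the fraction with a statistic of at least $t(D)$. It cannot reject unless $R\ge1/\alpha$.

2.3. *Black-box tests.* A *black-box test* sees all of $D$ and may use random numbers. It submits training sets to the rule one after another, and each time it receives the whole fitted function. The training sets may have any size, may be artificial and may depend on all earlier answers. Eventually the test accepts or rejects. It has no other access to the rule, and only the fits are counted.

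Analytical corrections, permutation and bootstrap tests, sequential Monte Carlo tests [Besag and Clifford (1991)] and all forms of sample splitting belong to this class. So do tests that ignore the rule.

**3. An exact test with fewer refits.** Let $G_k$ be the subgroup of $G$ that acts only within fold $k$. It leaves $T_k$ unchanged, so the effect of $G_k$ on the predictions in fold $k$ is known without a refit. The holdout randomization test of Tansey et al. (2022) rests on the same observation. We use it to choose an importance sampling distribution.

Let $\Pi_k$ and $r_k$ be defined like $\Pi$ and $r$, but from fold $k$ alone, and let $y_{(k)}$ be the responses in that fold. The *one-fold p-value* is
$$
u_k(D)=\Pr\nolimits_{g\in G_k}\{r_k(gD)\ge r_k(D)\}.
$$
Define $u_k^-$ in the same way with a strict inequality. Fix $\kappa\in(0,1]$, and let $\psi_k(D)$ be the average of the density $\kappa u^{\kappa-1}$ over $[u_k^-,u_k]$, or its value at $u_k$ if the interval is a point. This density is a standard calibrator of p-values [see Vovk and Wang (2021)]. Put
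$$
w_k=\frac{\|\Pi_ky_{(k)}\|^2}{\sum_l\|\Pi_ly_{(l)}\|^2},\qquad L(D)=\sum_{k=1}^Kw_k\psi_k(D),
$$
with $w_k=1/K$ if the denominator vanishes. One resampled dataset is generated as follows:

1. Draw $g$ uniformly from $G$ and set $D'=gD$.
2. Choose fold $k$ with probability $w_k(D')$, and fit the rule to $D'$ without that fold.
3. Draw $h\in G_k$ with density $\psi_k(hD')$ relative to the uniform distribution.
4. Complete the PV run on $hD'$ with the other $K-1$ fits.

Let $D_0=D$ and let $D_1,\dots,D_{R-1}$ be independent datasets generated in this way. Following Harrison (2012), we report
$$
\hat p=\frac1R\sum_{i=0}^{R-1}\frac{1\{t(D_i)\ge t(D)\}}{L(D_i)}.
$$
The cost is $KR$ fits, and $\kappa=1$ gives the ordinary test.

THEOREM 1. *For every rule, every $R\ge1$ and either scheme, the following hold.*

(a) *Under the null, $\Pr(\hat p\le\alpha)\le\alpha$ for all $\alpha$.*

(b) *If $R\,L(D)\ge2/\alpha$, then $\Pr(\hat p>\alpha\mid D)\le2p^*(D)/\alpha$.*

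(c) *In the rotation scheme, suppose that $Z$ has rank $q<m$ within every fold and that $\sum_k\|\Pi_ky_{(k)}\|^2>0$. Then*
$$
L(D)\ge\kappa\exp\Big\{(1-\kappa)\frac{m-q-1}{n}(V-H)\Big\},\qquad H=\frac n2\log\frac{\|\Pi y\|^2}{\sum_k\|\Pi_ky_{(k)}\|^2}.
$$

PROOF. See Appendix A.1. □

The term $H$ measures how much the regression of $y$ on $Z$ varies between folds. It does not involve $X$ or the rule, and it is zero when $q=0$.

By (b), a clear rejection by the exact test is reproduced with about $2/(\alpha L)$ runs. By (c), for large folds and $q=0$, the gain $L$ is at least roughly $e^{V/K}$, whatever the rule. For example, with two large folds, $V=17$ and $\kappa=1/9.5$, the bound exceeds 200. With ten large folds, the same gain requires $V=85$.

**4. Lower bounds on the number of refits.** We now work in the setting of Section 4.1 of Höfling and Tibshirani (2008), with any number of genes. Thus $q=0$, and under the null distribution $P_0$ all entries of $X$ and $y$ are independent $N(0,1)$. Call a black-box test *valid at level $\alpha$* if, for every symmetric rule, it rejects with probability at most $\alpha$ under $P_0$. Since $P_0$ belongs to both null hypotheses of Section 2.2, this is weaker than validity under either one.

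The examples share one idea. The rule selects a gene and predicts with it. Each gene has some hidden *faults*, which are training sets on which the rule returns a huge constant instead. A single fault among the $K$ fits ruins the $t$-statistic. Genes on a private list are exempt from faults.

If the list contains only the gene that is really related to $y$, the exact p-value is very small. If it contains a fraction $1/s$ of all genes, an equally good result occurs by chance far more often. To exclude such a list, a test has to catch about $s$ different genes at fault. This is slow when faults are rare.

4.1. *Leave-one-out pre-validation.*

THEOREM 2. *For every $\varepsilon\in(0,1)$ there is a constant $c>0$ with the following property. Let $\delta>0$, let $n\ge n_0(\varepsilon,\delta)$ and let $K=n$. There is a number of genes $p$ such that, for every test that is valid at level $\alpha$ and every integer*
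$$
n\le B\le c\,n/\alpha,
$$
*one can find a symmetric rule and a distribution with i.i.d. cases under which:*

(a) *with probability at least $1-\varepsilon$, we have $t\ge n^{1/3}$ and the exact permutation p-value is at most $\delta$;*

(b) *the test rejects within $B$ fits with probability at most $\varepsilon$.*

PROOF. See Appendix A.3. □

Take $\alpha\le c$ and $\delta=\varepsilon\alpha$. On the problem given by the theorem, the ordinary permutation test with $\lceil1/\alpha\rceil$ runs has power at least $1-2\varepsilon$ and costs $n\lceil1/\alpha\rceil$ fits. The competing test, with $cn/\alpha$ fits, has power at most $\varepsilon$. As $c$ depends on neither $n$ nor $\alpha$, the permutation test has the optimal order in both.

4.2. *Any number of folds.* For larger folds the bound must depend on the strength of the evidence, because of Theorem 1.

THEOREM 3. *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $K\ge2$ divide $n$ and let $C\le v\le n/32$. There is a number of genes $p\le e^v$ such that, for every test that is valid at level $\alpha$ and every integer*
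$$
K\le B\le\frac K\alpha\,e^{-v/K-C\sqrt v},
$$
*one can find a symmetric rule and a Gaussian linear model, with i.i.d. cases and one active gene, under which:*

(a) *with probability at least $1-\varepsilon$, we have $V\ge v$ and the exact p-values of both schemes are at most $e^{-v+C\sqrt v}$;*

(b) *the test rejects within $B$ fits with probability at most $\varepsilon$.*

PROOF. See Appendix A.4. □

The bound in (a) has the same leading exponent as the nominal p-value of the $t$-test at $V=v$. The apparent significance is therefore real, but the test cannot confirm it.

4.3. *Comparison of the bounds.* Call a pair consisting of a rule and a distribution with i.i.d. cases *clear* if, with probability at least 0.95, both $V\ge v$ and the exact rotation p-value is at most $\alpha/20$. Let $B^*$ be the smallest integer $B\ge K$ such that, for every $p$, some test with at most $B$ fits is valid at level $\alpha$ and has power at least $3/4$ on all clear pairs.

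COROLLARY 1. *There is an absolute constant $C$ such that, if $C\le v\le n/32$ and $v-C\sqrt v\ge\log(20/\alpha)$, then*
$$
K\max\Big\{1,\frac{e^{-v/K-C\sqrt v}}{\alpha}\Big\}\le B^*\le K\Big\{1+15\Big(1+\frac vK\Big)\frac{e^{-v/K}}{\alpha}\Big\}.
$$
*In particular, if $\alpha\to0$ and $v/\log(1/\alpha)\to1$ within this range, then uniformly in $K$,*
$$
B^*=K\alpha^{-(1-1/K)+o(1)}.
$$

PROOF. The lower bound is Theorem 3 with $\varepsilon=0.05$. For the upper bound put $x=(m-1)v/n$, so that $v/K-1\le x\le v/K$, and take $\kappa=1/(1+x)$. When $V\ge v$, Theorem 1(c) gives
$$
1/L\le(1+x)e^{1-x}\le e^2(1+v/K)e^{-v/K}.
$$
Take $R=\lceil15(1+v/K)e^{-v/K}/\alpha\rceil$. By Theorem 1(b), the power on a clear pair is at least $0.95\cdot0.9>3/4$. □

Near the threshold of significance, the optimal number of runs thus has exponent $1/2$ in $1/\alpha$ for two folds, $0.8$ for five folds and $0.9$ for ten folds.

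The case $B=K$ covers analytical tests. For fixed $K$, small $\alpha$ and large $n$, such a test can detect all clear pairs only if $v\ge(K-o(1))\log(1/\alpha)$, that is, $t$ is at least about $\sqrt K z_\alpha$. The factor $\sqrt K$ that Du et al. (2026) found for fixed cutoffs therefore applies to every function of the data and the $K$ fitted models. It persists even if $\alpha^{-o(1)}$ further fits are allowed.

**5. Discussion.** Höfling and Tibshirani (2008) doubted that one analytical test could serve many internal models, and recommended permutation despite its cost. In the worst-case sense studied here, that recommendation is close to the best possible. For leave-one-out PV its cost can be improved by a constant factor at most. For $K$ folds, in the Gaussian setting of Corollary 1, the exponent of $1/\alpha$ near the threshold can be lowered from 1 to $1-1/K$ and no further.

The results have several limits. The rules in the lower bounds are artificial, and our proof of the factor $K$ uses their ability to return a very large prediction. Theorem 2 uses exponentially many genes. The constants are too crude to give useful numbers at $\alpha=0.05$, and a factor $e^{O(\sqrt v)}$ remains open in Corollary 1. The external model is linear throughout, and the lower bounds are proved without external predictors. Finally, we count only fits. Step 3 of the new test is cheap for rotations, but for permutations a direct implementation enumerates the $m!$ orders of a fold.

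The lower bounds do not restrict methods that use the form of a particular rule, such as those of Shang et al. (2025). They show that some knowledge of this kind is necessary for any substantially larger saving.

## APPENDIX: PROOFS

**A.1. The exact test.** We start with a standard bound.

LEMMA A1. *If $\xi$ is the cosine between a fixed direction and a uniformly random direction in $\mathbb R^N$, $N\ge2$, then $\Pr(\xi\ge x)\le(1-x_+^2)^{(N-1)/2}$ for $|x|\le1$.*

PROOF. The variable $1-\xi^2$ has density proportional to $z^{(N-3)/2}(1-z)^{-1/2}$ on $(0,1)$. The second factor is increasing, so the distribution function is at most $z^{(N-1)/2}$. □

PROOF OF THEOREM 1. A p-value that is randomized uniformly over $[u_k^-,u_k]$ is uniform under $G_k$. Hence $\psi_k(hD)$ has mean 1 for uniform $h\in G_k$, and step 3 is well defined. Also $\psi_k\ge\kappa u_k^{\kappa-1}\ge\kappa$.

Let $\mu$ be the law of $gD$ for fixed $D$. The weight $w_k$ is invariant under $G_k$, and $hg$ is uniform on $G$. So a nonnegative function $\phi$ of the resampled dataset has mean
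$$
\sum_kE_gE_h\big[w_k(hgD)\,\psi_k(hgD)\,\phi(hgD)\big]=\int L\phi\,d\mu .
$$
Thus $D_1,\dots,D_{R-1}$ have density $L$ with respect to $\mu$.

(a) The null law is invariant under $G$, and $\mu$ depends only on the orbit of $D$. We may therefore fix the orbit and take $D_0\sim\mu$. Put $a_i=1/(RL(D_i))$ and $\hat p_i=\sum_la_l1\{t(D_l)\ge t(D_i)\}$, so that $\hat p=\hat p_0$. Let $E'$ denote expectation when all $R$ datasets are independent with density $L$. By a change of measure and exchangeability,
$$
\Pr(\hat p\le\alpha)=E'\big[Ra_01\{\hat p_0\le\alpha\}\big]=E'\sum_ia_i1\{\hat p_i\le\alpha\}.
$$
Among the indices with $\hat p_i\le\alpha$, if there are any, take one with the smallest $t(D_i)$. The last sum is at most its $\hat p_i$, and hence at most $\alpha$. This is the argument of Harrison (2012).

(b) The term $i=0$ of $\hat p$ is at most $\alpha/2$. The other terms have total conditional mean $(1-1/R)p^*(D)$, and Markov's inequality applies.

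(c) Allowing separate coefficients in each fold can only lower the residual sum of squares. Therefore
$$
\|\Pi y\|^2(1-r_+^2)=\min_{\gamma\ge0,\,\beta}\|y-\gamma\tilde y-Z\beta\|^2\ge\sum_k\|\Pi_ky_{(k)}\|^2\big(1-(r_k)_+^2\big),
$$
which says that $\sum_kw_k(1-(r_k)_+^2)\le e^{-2(V-H)/n}$.

Put $\nu=m-q-1$. If $\nu=0$, the claim is $L\ge\kappa$, which we already know. Otherwise Lemma A1 in dimension $m-q$ gives $u_k\le(1-(r_k)_+^2)^{\nu/2}$, and so
$$
L\ge\kappa\sum_kw_k\big(1-(r_k)_+^2\big)^{-(1-\kappa)\nu/2}.
$$
The function $z\mapsto z^{-(1-\kappa)\nu/2}$ is convex and nonincreasing, so Jensen's inequality gives the claim. □

**A.2. A general lower bound.** Hiding a modification of the algorithm where a test is unlikely to look is the method of Kim and Barber (2023) and Luo and Barber (2024). The following version keeps track of the number of fits.

Let $J$ map training sets to $\{0,1,\dots,p\}$, and let $\mathcal F=(\mathcal F_0,\dots,\mathcal F_p)$ be families of training sets. For a list $S\subseteq\{1,\dots,p\}$ and a constant $M$, define the rule
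$$
\mathcal A_{S,\mathcal F}(T)(x)=\begin{cases}M,&\text{if }J(T)\notin S\text{ and }T\in\mathcal F_{J(T)},\\ x_{J(T)},&\text{otherwise,}\end{cases}
$$
where $x_l$ is the $l$th coordinate of $x$ and $x_0=0$. We will only use $J$ and $\mathcal F$ that ignore the order of $T$, so these rules are symmetric.

LEMMA A2. *Let $\mathcal F_0,\dots,\mathcal F_p$ be random, independent of each other and of the data, with $\Pr(T\in\mathcal F_l)\le f$ for every $T$ and $l$. Let $P_1,\dots,P_p$ be distributions of the data. Let $\mathcal E_1,\dots,\mathcal E_p$ be disjoint events determined by the data, with $P_j(\mathcal E_j)\ge1-\zeta$ and $dP_j/dP_0\le\Lambda$ on $\mathcal E_j$. Then for every test that is valid at level $\alpha$ and all integers $B,s\ge1$,*
$$
\frac1p\sum_{j=1}^pE_{\mathcal F}\,P_j\big(\text{the test rejects within $B$ fits of }\mathcal A_{\{j\},\mathcal F}\big)\le\zeta+\frac{2Bf}s+\frac{e\,\alpha s\Lambda}p .
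$$

PROOF. Run the test with $\mathcal A_{\{j\},\mathcal F}$, and stop it if it asks for more than $B$ fits. Call a gene $l\notin\{0,j\}$ *exposed* if some submitted $T$ has $J(T)=l$ and $T\in\mathcal F_l$. Let $N_j$ be the number of exposed genes.

We first show that $EN_j\le2Bf$. Fix $l\notin\{0,j\}$, the data, the random numbers of the test and all families except $\mathcal F_l$. Let $T^1,\dots,T^h$ be the sets with $J=l$ that would be submitted if $\mathcal F_l$ were empty. Let $\tau$ be the first index with $T^\tau\in\mathcal F_l$, or $\infty$ if there is none. The actual execution agrees with this hypothetical one until $T^\tau$ is submitted.

By the union bound, $\Pr(\tau\le i)\le if$. So $l$ is exposed with probability at most $\min(1,hf)$. The number $B_l$ of submitted sets with $J=l$ is at least $\min(\tau,h)$, and hence
$$
EB_l\ge\sum_{i=0}^{h-1}(1-if)_+\ge\tfrac12\min(h,1/f).
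$$
Thus $\Pr(l\text{ is exposed})\le2f\,EB_l$. Removing the conditioning and summing over $l$ gives $EN_j\le2Bf$, under any distribution of the data. In particular, $\Pr(N_j\ge s)\le2Bf/s$.

Now fix $\mathcal F$. Let $\mathcal G_j$ be the event that $\mathcal E_j$ holds, $N_j\le s-1$ and the execution with $\mathcal A_{\{j\},\mathcal F}$ rejects within $B$ fits. These events are disjoint. Draw a list $S$ by including each gene independently with probability $1/s$.

If $S$ contains $j$ and no exposed gene, then $\mathcal A_{S,\mathcal F}$ answers every submitted set as $\mathcal A_{\{j\},\mathcal F}$ does, and the test reaches the same decision. For any outcome in $\mathcal G_j$, such a list has probability at least $s^{-1}(1-1/s)^{s-1}\ge1/(es)$. The test is valid for every $S$, so
$$
\alpha\ge\frac1{es}\sum_jP_0(\mathcal G_j)\ge\frac1{es\Lambda}\sum_jP_j(\mathcal G_j).
$$
Average over $\mathcal F$, and add the probabilities of $\mathcal E_j^c$ and $\{N_j\ge s\}$. □

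**A.3. Leave-one-out pre-validation.** We need faults that have density of order $1/n$ and yet occur in every dataset. They are provided by the following theorem of Pikhurko (2025).

*There is an absolute constant $c_0\ge1$ such that, for every finite set $\Omega$ with $|\Omega|\ge n\ge2$, some family $\mathcal T$ containing at most a fraction $c_0/n$ of the $(n-1)$-subsets of $\Omega$ has a member inside every $n$-subset of $\Omega$.*

PROOF OF THEOREM 2. Put $\eta=\varepsilon/7$. Fix an even integer $Q\ge\max(4,3/\delta)$ and put $\theta=1/Q$. All limits are taken as $n\to\infty$.

*The distributions.* Cut the real line into $Q$ intervals, called cells, of equal $N(0,1)$ probability. Say that gene $l$ *clashes* at case $i$ if $-X_{il}$ and $y_i$ lie in the same cell. As $Q$ is even, a clash implies $X_{il}y_i\le0$.

Let $P_j$ be $P_0$ conditioned on gene $j$ having no clash. Under $P_j$ the cases are i.i.d., and $X$ and $y$ keep their marginal laws. The clash indicators of the other genes are i.i.d. Bernoulli$(\theta)$ and independent of $y$ and the column $X_j$. The mean $\gamma$ of $X_{ij}y_i$ is positive, because it is zero under $P_0$ and we have removed a set on which the product is almost surely negative. Note that $\gamma$ depends only on $Q$.

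We have $dP_j/dP_0\le\Lambda=(1-\theta)^{-n}$. Take $p=\lceil\eta\Lambda\rceil$, and let $\mathcal E_j$ be the event that $j$ is the only gene without a clash. These events are disjoint, and $P_j(\mathcal E_j)\ge1-(p-1)/\Lambda\ge1-\eta$.

*The rules.* Let $J(T)=l$ if $l$ is the only gene without a clash in $T$, and let $J(T)=0$ otherwise. The cells of the $p+1$ entries of a case form its *type*, an element of $\Omega=\{1,\dots,Q\}^{p+1}$. Take $\mathcal T$ as above, and let $\sigma_1,\dots,\sigma_p$ be independent uniform permutations of $\Omega$.

Put $T\in\mathcal F_l$ if $T$ consists of $n-1$ cases with distinct types whose image under $\sigma_l$ belongs to $\mathcal T$. Let $\mathcal F_0$ be empty and $M=n^2$. The condition of Lemma A2 holds with $f=c_0/n$. In the next two steps the rule is $\mathcal A_{\{j\},\mathcal F}$, and probabilities refer to $P_j$ and the random $\mathcal F$.

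*The observed statistic.* Let $U$ be the set of cases at which some gene other than $j$ has its only clash. It is independent of $(X_j,y)$, and
$$
E|U|\le n(p-1)\theta(1-\theta)^{n-1}\le2\eta\theta n. \tag{1}
$$
Hence $|U|\le n/2$ with probability at least $1-\eta$. On $\mathcal E_j$ we have $\tilde y_i=X_{ij}1\{i\notin U\}$. Conditioning on $U$ shows that
$$
\sum_{i\notin U}X_{ij}y_i=\gamma(n-|U|)+o_P(n).
$$
Also $\|X_j\|\|y\|/n\to1$ in probability. So $r\ge\gamma/3$ with probability at least $1-2\eta-o(1)$. For large $n$, this inequality implies $t\ge n^{1/3}$.

*The permuted statistic.* Permute the rows of $X$ uniformly at random. We claim that for the permuted data
$$
\Pr(r\ge\gamma/3)\le2\eta\theta+o(1). \tag{2}
$$
The genes other than $j$ are still independent standard normal and independent of $y$, so (1) holds for the permuted data too.

For fixed $k$, with probability tending to one, the first $k$ responses are paired with rows of $X$ from outside the first $k$ cases. The clashes of gene $j$ in these $k$ pairs are then i.i.d. Bernoulli$(\theta)$. Since $k$ is arbitrary, gene $j$ has at least two clashes with probability tending to one. Moreover, all $n$ types are distinct except with probability at most $n^2\theta^{p-1}=o(1)$. Assume both properties.

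Let $A$ be the set of folds in which the rule returns $M$. Then $E|A|\le c_0$. If $A$ is not empty, then $\|\tilde y\|\ge M$, and
$$
r\le\frac{|A|\max_i|y_i|}{\|y\|}+\frac{\sqrt n\,\max_{i,l}|X_{il}|}{M}.
$$
Since $\log p=O(n)$, the last maximum is $O_P(\sqrt n)$. Both terms tend to zero in probability, so this case contributes $o(1)$ to (2).

Suppose instead that $A$ is empty and $r>0$. Then $\tilde y_iy_i>0$ for some $i$, so the gene $l=J(T_i)$ has no clash at all. It is the only such gene, so it is determined by the data, and $l\ne j$. It is selected in every fold outside $U$. As $A$ is empty, the set
$$
A_l=\{i:T_i\in\mathcal F_l\}
$$
must be contained in $U$.

The set $A_l$ is never empty, by the choice of $\mathcal T$. Given the data, its law is invariant under relabeling of the cases, because $\sigma_l$ is uniform. A uniformly chosen element of $A_l$ is therefore uniform on $\{1,\dots,n\}$. It follows that $A_l\subseteq U$ has conditional probability at most $|U|/n$. Together with (1), this proves (2).

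*Conclusion.* For large $n$ the right side of (2) is at most $3\eta\theta$. By Markov's inequality, with probability at least $1-\eta$, the fraction of permutations giving $r\ge\gamma/3$ is at most $3\theta\le\delta$. So the event in (a) fails with probability at most $4\eta$, on average over $j$ and $\mathcal F$.

Apply Lemma A2 with $s=\lceil2c_0B/(n\eta)\rceil\le3c_0B/(n\eta)$. The average rejection probability is at most
$$
2\eta+\frac{3ec_0\,\alpha B}{n\eta^2},
$$
which is at most $3\eta$ if we take $c=\eta^3/(3ec_0)$. The two averages sum to at most $\varepsilon$. Hence (a) and (b) both hold for some fixed $j$ and $\mathcal F$. □

**A.4. Any number of folds.** Let $P_j$ now be the Gaussian law that differs from $P_0$ only in that $X_{ij}$ and $y_i$ have correlation $\rho>0$ for every $i$. Its likelihood ratio $\ell_j=dP_j/dP_0$ satisfies
$$
\log\ell_j=I+\frac12\sum_{i=1}^n(y_i^2-\xi_i^2),\qquad I=-\frac n2\log(1-\rho^2),\qquad \xi_i=\frac{y_i-\rho X_{ij}}{\sqrt{1-\rho^2}}. \tag{3}
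$$
Under $P_j$, the variables $y_i$ and $\xi_i$ are standard normal with correlation $\sqrt{1-\rho^2}$. Thus $\log\ell_j$ has mean $I$ and variance $n\rho^2\le2I$.

The next lemma transfers bounds on exact p-values from $P_0$ to $P_j$. The second moment in its proof is known from the broken sample problem [see Bai and Hsing (2005) and Elimelech and Huleihel (2023)].

LEMMA A3. *Let $\rho^2\le1/8$. If an event $\mathcal E$ is invariant under permutations of the rows of $X$, or under permutations of the entries of $y$, then $P_j(\mathcal E)\le\sqrt{2P_0(\mathcal E)}$.*

PROOF. Averaging $\ell_j$ over either kind of permutation gives the same function $\bar\ell$, and $P_j(\mathcal E)=E_0[\bar\ell\,1_{\mathcal E}]$. Let $h_a$, $a\in\{0,1,\dots\}^n$, be the orthonormal Hermite polynomials, and let $|a|=\sum_ia_i$. Mehler's formula gives $\ell_j=\sum_a\rho^{|a|}h_a(X_j)h_a(y)$.

An orbit $O$ of multi-indices of degree $d$ contributes
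$$
\rho^d\,|O|^{-1}\sum_{a,a'\in O}h_a(X_j)h_{a'}(y)
$$
to $\bar\ell$. These contributions are orthogonal and have squared norm $\rho^{2d}$. Orbits correspond to integer partitions with at most $n$ parts, so
$$
E_0\bar\ell^{\,2}=\prod_{k=1}^n(1-\rho^{2k})^{-1}\le\Big(1-\sum_{k\ge1}8^{-k}\Big)^{-1}<2 .
$$
The Cauchy–Schwarz inequality finishes the proof. □

PROOF OF THEOREM 3. Put $\eta=\varepsilon/11$. Constants in $O(\cdot)$ depend only on $\eta$, and $v$ is taken larger than a constant depending only on $\eta$. Define $I$, $a$ and $b$ by
$$
a=\sqrt{2I/\eta},\qquad I-2a=v,\qquad b=e^{v-I/K}.
$$
Then $I=v+O(\sqrt v)\le2v$. Choose $\rho$ according to (3), so that $\rho^2\le2I/n\le1/8$. Put
$$
\Lambda=e^{I+a},\qquad p=\lceil\eta b/(8I)\rceil .
$$
Then $p\le e^v$ and $\Lambda/p\le e^{v/K+O(\sqrt v)}$. As in a random coding argument, and as in Du et al. (2026), $p$ is chosen so that a training set is just large enough to identify the active gene.

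*The rules.* Let $J(T)$ be the gene with the largest likelihood ratio on $T$, with ties broken by index, provided that this ratio is at least $b$. Otherwise let $J(T)=0$.

Give $T$ the key $z(T)=\lfloor\Delta^{-1}\sum_{i\in T}y_i\rfloor$. Take independent Bernoulli$(f)$ variables $\omega(l,z)$ for $0\le l\le p$ and $z\in\mathbb Z$, where
$$
f=1-e^{-I/K}\le I/K.
$$
Let $\mathcal F_l=\{T:\omega(l,z(T))=1\}$. The constants $\Delta$ and $M$ are chosen below.

*The active gene is selected in every fold.* Let $\ell_{jk}$ be the factor of $\ell_j$ that belongs to fold $k$. We first show that
$$
P_0\big(\max_k\ell_j/\ell_{jk}\ge b\big)\le8I/b. \tag{4}
$$
By a change of measure, $E_0\max_k(\ell_j/\ell_{jk})=E_j\max_k\ell_{jk}^{-1}$, and each $\ell_{jk}^{-1}$ has mean 1 under $P_j$. The expected maximum is thus at most $K$, which suffices if $K\le8I$. If $K>8I$, a Gaussian integral gives
$$
E_j\ell_{jk}^{-2}=\Big(\frac{1-\rho^2}{\sqrt{1-4\rho^2}}\Big)^m\le e^{4\rho^2m}\le e^{8I/K}\le1+\frac{16I}K .
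$$
The expected maximum is then at most $1+(\sum_k\operatorname{Var}_j\ell_{jk}^{-1})^{1/2}\le1+4\sqrt I\le8I$. In both cases Markov's inequality gives (4).

Under $P_j$, each of the following three statements fails with probability at most $\eta$:

- $|\log\ell_j-I|\le a$, by Chebyshev's inequality;
- $\log\ell_{jk}\le I/K+a$ for all $k$, since the $K$ variances sum to at most $2I$;
- no other gene reaches $b$ on any $T_k$, by (4) and the choice of $p$.

The first two give $\ell_j/\ell_{jk}\ge b$ for all $k$. Hence the disjoint events
$$
\mathcal E_j=\{J(T_k)=j\text{ for all }k,\ \ell_j\le\Lambda\}
$$
satisfy $P_j(\mathcal E_j)\ge1-3\eta$.

From now on the rule is $\mathcal A_{\{j\},\mathcal F}$. When the three statements hold, $\tilde y=X_j$, and so $\|y\|^2(1-r_+^2)\le(1-\rho^2)\|\xi\|^2$. Using $\log x\ge1-1/x$ and (3), we get
$$
V\ge I+\frac n2\log\frac{\|y\|^2}{\|\xi\|^2}\ge I+\frac n{\|y\|^2}(\log\ell_j-I).
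$$
Except with probability $8/n\le\eta$, we have $\|y\|^2\ge n/2$, and then $V\ge I-2a=v$. Thus $P_j(V\ge v)\ge1-4\eta$.

*The null tail.* We claim that, for $\Delta$ small enough and then $M$ large enough,
$$
E_{\mathcal F}\,P_0(V\ge v)\le e^{-v+O(\sqrt v)}\quad\text{for all }j. \tag{5}
$$
The $K$ training sums of $y$ are almost surely distinct. Choose $\Delta$ so that the keys $z(T_k)$ are distinct except with probability $e^{-v}$. When they are distinct, the variables $\omega(J(T_k),z(T_k))$ are i.i.d. Bernoulli$(f)$ given the data. At the price of this $e^{-v}$, we may therefore treat the set $\mathcal C$ of folds in which they equal 1 as independent of the data.

Let $\mathcal J=\{k:J(T_k)=j\}$. The rule returns $M$ in the folds of $A=\mathcal C\setminus\mathcal J$. If $A$ is not empty, then $\tilde y/M$ converges as $M\to\infty$ to the indicator vector of these folds. By Fatou's lemma, we may use that vector in place of $\tilde y$ to bound the upper limit of the probability in (5). By Lemma A1, a predictor that is independent of $y$ gives $V\ge v$ with probability at most $e^{-(n-1)v/n}\le e^{1-v}$.

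First consider the event that $\mathcal J$ is empty, so that $A=\mathcal C$. This set is empty with probability $(1-f)^K=e^{-I}$, and otherwise its indicator vector is independent of $y$. The contribution is at most $e^{-I}+e^{1-v}$.

By (4), the event that $\mathcal J$ is not empty has probability at most $8Ie^{-v+I/K}$. This is small enough if $K\ge\sqrt I$. If $K<\sqrt I$, we split the event into three parts:

- $A$ is not empty. There are fewer than $2^K$ possible indicator vectors, so this contributes at most $2^Ke^{1-v}$.
- $\mathcal J$ contains all folds. Then $\tilde y=X_j$, and this contributes at most $e^{1-v}$.
- $A$ is empty and $\mathcal J$ omits a fold. That fold must lie outside $\mathcal C$, which given the data has probability $e^{-I/K}$. This contributes at most $8Ie^{-v}$.

Each contribution that we use is at most $e^{-v+O(\sqrt v)}$. There are finitely many $j$, so one $M$ serves for all of them, and (5) follows.

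*The exact p-values.* For either scheme put $\phi(D)=\Pr_g\{V(gD)\ge v\}$. Then $p^*\le\phi$ whenever $V\ge v$, and the mean of $\phi$ under $P_0$ and the random $\mathcal F$ is bounded by (5). By Markov's inequality, $\phi$ exceeds $2\eta^{-2}$ times that bound with average null probability at most $\eta^2/2$.

In the permutation scheme, $\phi$ is invariant under permutations of the rows of $X$. In the rotation scheme, it is invariant under permutations of $y$. By Lemma A3 and Jensen's inequality, the corresponding average probability under $P_j$ is at most $\eta$ for each scheme. So the event in (a) fails with probability at most $6\eta$, on average over $j$ and $\mathcal F$.

*Conclusion.* Apply Lemma A2 with $\zeta=3\eta$ and $s=\lceil2BI/(K\eta)\rceil\le3BI/(K\eta)$. The average rejection probability is at most
$$
4\eta+\frac{\alpha B}K\,e^{v/K+O(\sqrt v)},
$$
which is at most $5\eta$ if $C$ is large enough. The two averages sum to at most $\varepsilon$, so (a) and (b) both hold for some fixed $j$ and $\mathcal F$. □
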